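# A SHORT PROOF OF ASYMPTOTIC MINIMAXITY FOR THE NORMAL CHANGE-POINT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Independent normal observations with known variance change their mean once, by a fixed nonzero amount, at a point separated from both ends by a fixed fraction of the sample. Rukhin (1994) found the limiting probability that the maximum likelihood estimator locates this point exactly when the means are unknown, and showed that it matches the minimax bound for known means. We give a short, self-contained proof. One deterministic inequality treats all candidate change-points at once, and the only limit theorem needed is the strong law of large numbers.

**1. Introduction and Summary.** A change of fixed size in a normal mean cannot be located exactly with probability tending to one, so estimators are compared by their limiting probability of a correct decision. Let the variance be one, let the means differ by $2\Delta>0$, and let the change-point $\nu$ satisfy $\nu/n\to p$ with $0<p<1$. Theorem 1 of Rukhin (1994) states that, for the maximum likelihood estimator with unknown means, this probability is $e^{-\rho}$, where

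$$\rho=2\sum_{k=1}^\infty k^{-1}\Phi(-\Delta\sqrt k)\tag{1.1}$$

and $\Phi$ is the standard normal distribution function. Hu and Rukhin (1995) treat exponential families. That unknown parameters leave the limit law of the estimator unchanged goes back to Hinkley (1970, 1972); see also Bhattacharya (1987) and Fotopoulos et al. (2010).

The proofs known to us handle near and distant candidates separately. Rukhin conditions on the statistic at $\nu$, uses Hinkley's random walk approximation near $\nu$, and discards the other candidates by an argument of James et al. (1987). In the least squares literature one first localizes the estimator by maximal inequalities and then passes to a local limit (Yao and Au, 1989; Bai, 1994). Chan (2023), who obtains the constant $e^{-\rho}$ for a scanning procedure, combines a local expansion with a union bound over distant candidates. The proof below needs no localization, maximal inequality or normal tail estimate, and no conditioning on the statistic.

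Section 2 derives the minimax bound and its value. These facts are known, and they are proved here so that neither Rukhin's lemma nor fluctuation theory has to be quoted.

Section 3 contains the new argument. We compare a candidate with $\nu$ through the three blocks into which the two points cut the sample. This is the transfer criterion of $k$-means clustering (Hartigan, 1975), and Bai and Perron (1998) use the same decomposition to obtain a rate of convergence after proving consistency. Our observation is that, once square roots are taken, the comparison differs from its known-means counterpart by an error which is small uniformly over *all* candidates. This is inequality (3.4), and the theorem follows directly from it.

**2. The Minimax Bound and Its Value.** Let $x_1,\dots,x_n$ be independent normal variables with a common known variance, scaled to be one. Their mean is $\theta_1$ for $i\le\nu$ and $\theta_2$ for $i>\nu$, where $1\le\nu<n$. The number $\Delta=|\theta_1-\theta_2|/2>0$ is fixed. Changing the sign of the data if necessary, we take $\theta_1>\theta_2$. An error is counted as positive when it points toward the other mean:

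$$x_i=\theta_1-e_i\quad(i\le\nu),\qquad x_i=\theta_2+e_i\quad(i>\nu).$$

The $e_i$ are independent standard normal variables. For each candidate $k\ne\nu$, $1\le k<n$, let $b_k$ be the average of the $e_i$ over $\min(k,\nu)<i\le\max(k,\nu)$. Put $B=\max_{k\neq\nu}b_k$.

Let $Z_1,Z_2,\dots$ be independent standard normal variables, and write

$$\bar Z_j=\frac{Z_1+\dots+Z_j}{j},\qquad M=\sup_{j\ge1}\bar Z_j,$$

$$F_r(t)=\Pr(\bar Z_j\le t\text{ for }1\le j\le r),\qquad F(t)=\Pr(M\le t).$$

Thus $F_0=1$ and $F_r(t)\downarrow F(t)$. Read outward from $\nu$, the $b_k$ form two independent sequences of running averages, so

$$\Pr(B\le t)=F_{\nu-1}(t)\,F_{n-\nu-1}(t).\tag{2.1}$$

The next lemma and its Bayes argument are Rukhin's, adapted to a range of change-points.

LEMMA 1. *Let $I_n$ consist of $L_n$ consecutive integers in $[1,n-1]$, where $L_n\to\infty$. For any estimators $\delta$, even ones that use $\theta_1$ and $\theta_2$,*

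$$\liminf_{n\to\infty}\frac1{L_n}\sum_{\nu\in I_n}\Pr\nolimits_\nu(\delta\ne\nu)\ \ge\ 1-F(\Delta)^2.\tag{2.2}$$

PROOF. The average is the Bayes risk for the uniform prior on $I_n$. It is smallest for the rule that maximizes the known-means likelihood over $I_n$. The log-likelihood of $k$ minus that of the true value $\nu$ equals $2\Delta|k-\nu|(b_k-\Delta)$, and ties have probability zero. When $\nu$ is the $j$th element of $I_n$, the rule is therefore correct with probability $F_{j-1}(\Delta)F_{L_n-j}(\Delta)$. For any $r$, at most $2r$ of these probabilities exceed $F_r(\Delta)^2$. Let $n\to\infty$ and then $r\to\infty$. ∎

The value of $F$ is given by a formula of Sparre Andersen (1954) and Spitzer (1956). We obtain it from Spitzer's cyclic shift argument by asking where the supremum $M$ is attained. The idea belongs to the theory of concave majorants, in which $M$ is the slope of the first face (cf. Abramson and Pitman, 2011).

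LEMMA 2. *Let the $Z_j$ be i.i.d. with mean zero and any continuous distribution. Then $F$ is continuous at every $t>0$, and*

$$F(t)=\exp\Big\{-\sum_{k=1}^\infty k^{-1}\Pr(\bar Z_k>t)\Big\}.\tag{2.3}$$

PROOF. By the strong law, $\bar Z_k\to0$ almost surely. Hence $M$ is finite, and it is attained whenever it is positive. The $\bar Z_k$ have no atoms and are almost surely distinct, so $F$ is continuous on $(0,\infty)$ and the maximizing index is unique.

Also $F(t)>0$. Otherwise, almost surely, every tail of the sequence $(Z_j)$ would begin with a block whose average exceeds $t$. Laying such blocks end to end would contradict $\bar Z_k\to0$.

Now $M=\bar Z_k$ exactly when

(i) $\bar Z_j\le\bar Z_k$ for $j\le k$, and

(ii) no running average of $Z_{k+1},Z_{k+2},\dots$ exceeds $\bar Z_k$.

Given $Z_1,\dots,Z_k$, condition (ii) has probability $F(\bar Z_k)$. Cyclic shifts of $Z_1,\dots,Z_k$ preserve their joint law and their average. Almost surely exactly one of the $k$ shifts satisfies (i), namely the one starting just after the unique index $j\in\{1,\dots,k\}$ that maximizes $Z_1+\dots+Z_j-j\bar Z_k$. Hence (i) has conditional probability $1/k$ given $\bar Z_k$. Summing over $k$ gives the following identity between measures on $(0,\infty)$:

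$$dF(s)=F(s)\sum_{k=1}^\infty k^{-1}\Pr(\bar Z_k\in ds).$$

Divide by $F(s)$ and integrate over $(t,\infty)$. The left side becomes $-\log F(t)$, which proves (2.3). ∎

In the normal case $\Pr(\bar Z_k>\Delta)=\Phi(-\Delta\sqrt k)$, so $F(\Delta)^2=e^{-\rho}$.

**3. Efficiency of Maximum Likelihood with Unknown Means.** With $S_k=x_1+\dots+x_k$, the estimator in question is

$$\delta_0=\arg\max_{1\le k<n}T_k^2,\qquad T_k=\frac{S_k-kS_n/n}{\sqrt{k(1-k/n)}}.$$

Let $R_k$ be the residual sum of squares when one mean is fitted to $x_1,\dots,x_k$ and another to the remaining observations. Pooling two blocks of sizes $r,s$ and averages $u,v$ increases the residual sum of squares by

$$\frac{rs}{r+s}(u-v)^2.\tag{3.1}$$

In particular $R_k+T_k^2=\sum_i(x_i-S_n/n)^2$, so $\delta_0$ minimizes $R_k$.

Take $k<\nu$ and put $m=\nu-k$. Let $a,b,c$ be the averages of the errors $e_i$ over the blocks $(0,k]$, $(k,\nu]$ and $(\nu,n]$, so that $b=b_k$. The observations in these blocks have averages $\theta_1-a$, $\theta_1-b$ and $\theta_2+c$. Cutting at $k$ pools the middle block with the last one, and cutting at $\nu$ pools it with the first. By (3.1),

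$$R_k-R_\nu=\frac{m(n-\nu)}{n-k}(2\Delta-b-c)^2-\frac{mk}{\nu}(b-a)^2.$$

Thus $R_k-R_\nu$ has the same sign as

$$D_k=|2\Delta-b-c|-w\,|b-a|,\qquad w=\sqrt{\frac{k(n-k)}{\nu(n-\nu)}}.\tag{3.2}$$

We compare $D_k$ with $g(b)$, where

$$g(b)=|2\Delta-b|-|b|.$$

This function is nonincreasing and equals $2(\Delta-b)$ on $[0,2\Delta]$. Put $N=\nu(n-\nu)/n$. Then

$$w^2\le\frac kN,\qquad (w-1)^2\le|w^2-1|=\frac{m\,|n-k-\nu|}{nN}\le\frac mN,\qquad 1\le\frac{n-\nu}N.\tag{3.3}$$

The triangle inequality now gives, for every $k<\nu$,

$$|D_k-g(b_k)|\le w|a|+|w-1|\,|b|+|c|\le\frac{\sqrt k\,|a|+\sqrt m\,|b|+\sqrt{n-\nu}\,|c|}{\sqrt N}.\tag{3.4}$$

For $k>\nu$, define $D_k$ by applying the same calculation to the reflected sample $\theta_1+\theta_2-x_{n+1-i}$. The reflection reverses the order of the errors, replaces $k$ and $\nu$ by $n-k$ and $n-\nu$, and preserves $R_k$, $R_\nu$, $b_k$ and $N$. Let

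$$\eta=\max_{k\ne\nu}|D_k-g(b_k)|.$$

Each term in the numerator of (3.4) is the absolute value of a standardized sum of consecutive errors, with one endpoint that does not depend on $k$. Its maximum over $k$ is therefore stochastically no larger than

$$H_n=\max_{1\le j\le n}\sqrt j\,|\bar Z_j|.$$

There are three such terms on each side of $\nu$, so for $\epsilon>0$,

$$\Pr(\eta>\epsilon)\le6\Pr\big(H_n>\epsilon\sqrt N/3\big).\tag{3.5}$$

For any fixed $r$ we have $H_n/\sqrt n\le H_r/\sqrt n+\sup_{j>r}|\bar Z_j|$, and the strong law gives $H_n/\sqrt n\to0$ almost surely. If $0<\alpha<1/2$ and $\alpha n\le\nu\le(1-\alpha)n$, then $N\ge\alpha n/2$. Hence (3.5) tends to zero uniformly over this range of $\nu$.

Finally, let $0<\epsilon<\Delta$ and suppose that $\eta\le\epsilon$. If $B\le\Delta-\epsilon$, every $D_k$ is at least $\epsilon$, and $\delta_0=\nu$. If $B>\Delta+\epsilon$, some $D_k$ is at most $-\epsilon$, and $\delta_0\ne\nu$. Therefore

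$$\Pr(B\le\Delta-\epsilon)-\Pr(\eta>\epsilon)\ \le\ \Pr(\delta_0=\nu)\ \le\ \Pr(B\le\Delta+\epsilon)+\Pr(\eta>\epsilon).\tag{3.6}$$

By (2.1), the two bounds converge to $F(\Delta-\epsilon)^2$ and $F(\Delta+\epsilon)^2$, uniformly over the same range. Letting $\epsilon\to0$ and using Lemma 2, we have proved Rukhin's theorem, in a uniform version.

THEOREM 1. *Let the observations be independent and normal with unit variance and unknown means $\theta_1,\theta_2$. Fix $\Delta=|\theta_1-\theta_2|/2>0$ and $0<\alpha<1/2$. Then*

$$\lim_{n\to\infty}\Pr\nolimits_\nu(\delta_0=\nu)=e^{-\rho}=\exp\Big\{-2\sum_{k=1}^\infty k^{-1}\Phi(-\Delta\sqrt k)\Big\}\tag{3.7}$$

*uniformly for $\alpha n\le\nu\le(1-\alpha)n$. In particular, (3.7) holds whenever $\nu/n\to p$ with $0<p<1$.*

Efficiency follows at once. The maximum risk of $\delta_0$ over $\alpha n\le\nu\le(1-\alpha)n$ tends to $1-e^{-\rho}$. By Lemma 1 no estimator has a smaller limiting maximum risk on this range, so $\delta_0$ is asymptotically minimax there. Since $\alpha$ is arbitrary, $\delta_0$ also attains the bound (2.2) for the risk averaged over all $1\le\nu<n$.

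The same proof allows $\nu$ to come much closer to the ends. The law of the iterated logarithm states that $\limsup_j\sqrt j\,|\bar Z_j|/\sqrt{2\log\log j}=1$ almost surely, so $H_n=O(\sqrt{\log\log n})$. By (3.5) and (3.6), the limit (3.7) holds whenever $\min(\nu,n-\nu)/\log\log n\to\infty$. Conditions of this kind are familiar from Csörgő and Horváth (1997).

Normality is not essential to the limit calculation either. Suppose the variables $\xi_i=x_i-Ex_i$ are i.i.d. with mean zero and a fixed continuous distribution, possibly of infinite variance. The $e_i$ then have the law of $-\xi_1$ up to $\nu$ and the law of $\xi_1$ after it. Inequalities (3.4)–(3.6) are unchanged, with the $\xi_j$ in place of the $Z_j$ in $H_n$, and Lemma 2 applies to each of the two factors in (2.1). For fixed $\Delta>0$ and $\nu/n\to p\in(0,1)$ this gives

$$\lim_{n\to\infty}\Pr\nolimits_\nu(\delta_0=\nu)=\exp\Big\{-\sum_{k=1}^\infty k^{-1}\Pr\big(|\xi_1+\dots+\xi_k|>k\Delta\big)\Big\}.$$

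Here $\delta_0$ is the least squares estimator, and no optimality is claimed for it.

**REFERENCES**

ABRAMSON, J. and PITMAN, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* **20**, 651–682.

BAI, J. (1994). Least squares estimation of a shift in linear processes. *J. Time Ser. Anal.* **15**, 453–472.

BAI, J. and PERRON, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* **66**, 47–78.

BHATTACHARYA, P. K. (1987). Maximum likelihood estimation of a change-point in the distribution of independent random variables: general multiparameter case. *J. Multivariate Anal.* **23**, 183–208.

CHAN, H. P. (2023). Minimizing change-point estimation error. arXiv:2302.00235.

CSÖRGŐ, M. and HORVÁTH, L. (1997). *Limit Theorems in Change-Point Analysis.* Wiley, Chichester.

FOTOPOULOS, S. B., JANDHYALA, V. K. and KHAPALOVA, E. (2010). Exact asymptotic distribution of change-point mle for change in the mean of Gaussian sequences. *Ann. Appl. Statist.* **4**, 1081–1104.

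HARTIGAN, J. A. (1975). *Clustering Algorithms.* Wiley, New York.

HINKLEY, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57**, 1–17.

HINKLEY, D. V. (1972). Time-ordered classification. *Biometrika* **59**, 509–523.

HU, I. and RUKHIN, A. L. (1995). A lower bound for error probability in change-point estimation. *Statist. Sinica* **5**, 319–331.

JAMES, B., JAMES, K. L. and SIEGMUND, D. (1987). Tests for a change-point. *Biometrika* **74**, 71–83.

RUKHIN, A. L. (1994). Asymptotic minimaxity in the change-point problem. In *Change-point Problems*, IMS Lecture Notes–Monograph Series **23**, 284–291.

SPARRE ANDERSEN, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* **2**, 195–223.

SPITZER, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**, 323–339.

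YAO, Y.-C. and AU, S. T. (1989). Least-squares estimation of a step function. *Sankhyā Ser. A* **51**, 370–381.
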